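# SUM-OF-SQUARES MULTIPLIERS WITH A FIXED DENOMINATOR FOR DEGENERATE POLYNOMIAL OPTIMIZATION PROBLEMS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a polynomial $f$ is minimized over a compact set defined by polynomial inequalities, and no constraint qualification is assumed. We construct a nonzero polynomial $D$ that depends only on the constraints and has the following property. Suppose that $f$ has quadratic growth, and that each minimizer satisfies the Karush-Kuhn-Tucker conditions, or satisfies a geometric form of strict complementarity, or has a normal cone with finitely many faces. Then, for large $k$, the polynomial $D^{2k}(f-\min f)$ is a combination of products of the constraints with sum-of-squares coefficients. A generic objective satisfies these assumptions. It follows that every such feasible set, however degenerate, has a hierarchy of semidefinite relaxations with finitely many fixed denominators that converges finitely for generic objectives. In three variables quadratic growth alone suffices, and an example shows that in general it does not. Under p-regularity and the p-th order sufficient conditions at a unique minimizer, we also give an exact criterion for a representation in polar coordinates. The polynomial $D$ comes from resolution of singularities, and no bound on its degree is obtained.

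**Keywords:** optimality conditions, degeneracy, p-regularity, slack variables, Positivstellensatz, finite convergence.

**AMS Subject Classification:** 90C46, 90C23, 14P10, 13J30.

## 1. Introduction

Let $f,g_1,\dots,g_m$ be real polynomials in $n$ variables, with no $g_i$ equal to zero. Our subject is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m.\tag{1}$$

Throughout, the feasible set $S$ is nonempty and compact, $f^*$ is the optimal value, and minimizers are global unless stated otherwise.

A strong form of the Lagrange multiplier rule for (1) is an identity

$$f-f^*=\sum_{I\subset\{1,\dots,m\}}\sigma_I\,g_I,\qquad g_I=\prod_{i\in I}g_i,\tag{2}$$

in which each $\sigma_I$ is a sum of squares of polynomials. The set $T$ of all right-hand sides of (2) is the *preordering* generated by the constraints. Identity (2) proves global optimality, and its derivative at a minimizer gives the Karush-Kuhn-Tucker (KKT) conditions.

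By the work of Marshall [11] and Nie [13], identity (2) exists if every minimizer satisfies the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition. This is the reason why Lasserre's hierarchy [7] converges finitely for generic data [13], and for generic objectives on a fixed set that satisfies the LICQ [8].

For degenerate constraints, (2) can fail for an open set of objectives. In the problem

$$\text{minimize } x_1\quad\text{subject to}\quad x_1^3-x_2^2\ge0,\quad 1-x_1\ge0,$$

the minimizer $0$ is not a KKT point, and small perturbations of the objective do not change this. Nevertheless $x_1^2\cdot x_1=x_2^2+(x_1^3-x_2^2)$, so multipliers exist if they may have poles.

Brezhneva and Tret'yakov [2] sought a substitute for the KKT rule in degenerate problems, with a nonzero coefficient of the objective. They used slack variables and higher derivatives. Their multipliers depend on a direction $h$ and are homogeneous of degree $1-p$ in $h$, which is how a function with a pole at the minimizer behaves. Their results require p-regularity, and they point out that general degenerate problems are not covered.

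The *main goal of this paper* is to obtain nonnegative multipliers for arbitrary polynomial constraints, with poles that are fixed before the objective is known. For $a\in S$ put

$$N(a)=\{v\in\mathbb R^n\mid \text{for some } C,\ \ \langle v,x-a\rangle\ge-C|x-a|^2\ \text{ for all }x\in S\}.\tag{3}$$

This convex cone is the negative of the proximal normal cone. It contains the gradients of the active constraints, and it contains $f'(a)$ if $a$ is a minimizer. We say that $f$ has *quadratic growth* if each minimizer $a$ satisfies $f(x)\ge f^*+c|x-a|^2$, with some $c>0$, for feasible $x$ near $a$. There are then finitely many minimizers.

**Definition 1.1.** *The objective $f$ is admissible if it has quadratic growth and each minimizer $a$ satisfies at least one of the following conditions:*

(a) *the KKT conditions hold at $a$;*

(b) *$f'(a)$ lies in the relative interior of $N(a)$;*

(c) *$N(a)$ has finitely many faces.*

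Under the LICQ, condition (b) is strict complementarity. Neither (b) nor (c) requires KKT multipliers to exist. Our main result is that there is a polynomial $D\ne0$, depending only on $g_1,\dots,g_m$, such that

$$D^{2k}(f-f^*)\in T\quad\text{for every admissible } f\text{ and all sufficiently large }k.\tag{4}$$

For any fixed constraints, a generic objective is admissible. Thus the constraint qualification in the generic finite convergence theorem can be replaced by fixed denominators.

For a single objective, a denominator is supplied by the Positivstellensatz [21]. The content of (4) is that one polynomial serves all admissible objectives, whose minimizers may move along the singularities of $S$. Exact representations for singular problems were obtained by Mai [9] and by Mai and Magron [10], but they involve ideals that depend on the objective. Section 7 gives a fuller comparison.

The paper is arranged as follows. Section 2 collects the tools. Section 3 treats the p-regular case, and Section 4 proves (4). Section 5 derives finite convergence and a criterion for local minimizers. Section 6 contains examples. They show that redundant constraints cannot replace $D$, and that conditions (a)–(c) cannot be omitted.

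**Notation.** The Euclidean norm is $|\cdot|$, and $\mathfrak m_a\subset\mathbb R[x]$ is the ideal of the point $a$. For a vector $w$ of ring elements, $(w)$ is the ideal generated by its entries. Varieties are defined over $\mathbb R$ and include their nonreal points; $X(\mathbb R)$ is the set of real points of $X$. The letters $c$ and $C$ denote positive constants that may change from line to line. For the standard facts on semialgebraic sets, see [1].

## 2. Sums of squares on compact sets: auxiliary results

### 2.1. Two membership criteria.

Let $B$ be a finitely generated $\mathbb R$-algebra. Let $Q\subset B$ be the preordering generated by finitely many elements; if there are none, $Q$ consists of the sums of squares. Let $X_Q$ be the set of real points of $B$ at which the generators are nonnegative. In this subsection $X_Q$ is assumed to be compact.

**Theorem 2.1** (Schmüdgen [19])**.** *Every element of $B$ that is positive on $X_Q$ belongs to $Q$.*

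The next lemma is due to Scheiderer [16]; see also [20, 3]. We include its short proof.

**Lemma 2.2.** *Let $F\ge0$ on $X_Q$. Suppose that $F=\sum b_is_i$, where $s_i\in Q$ and each $b_i\in B$ is positive at the zeros of $F$ in $X_Q$. Then $F\in Q$.*

*Proof.* Choose $C,\varepsilon>0$ with $b_i+CF>\varepsilon$ on $X_Q$, and put $u=1+C\sum s_i$. By Theorem 2.1,

$$uF=\sum(b_i+CF)s_i=t+\varepsilon\sum s_i,\qquad t\in Q.$$

Approximate $1/u$ uniformly on $X_Q$ by $\sigma\in B$, and put $\delta=1-\sigma u$. For a close approximation, $\sigma$ and all $\varepsilon\sigma+\delta b_i$ are positive on $X_Q$. Then $F=\sigma t+\sum(\varepsilon\sigma+\delta b_i)s_i\in Q$. ∎

The following lemma is a variant of the results of [3] on nonisolated zeros.

**Lemma 2.3.** *Let $\mathfrak a\subset B$ be an ideal, and let $F\in\mathfrak a^2$ be nonnegative on $X_Q$. Suppose that for each zero $\xi\in X_Q$ of $F$ we can write $F=q^Tbq$ in the completed local ring $\widehat B_\xi$, where the entries of $q$ generate $\mathfrak a\widehat B_\xi$ and $b$ is a symmetric matrix with $b(\xi)$ positive definite. Then $F\in Q$.*

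*Proof.* Let the entries of $w=(w_1,\dots,w_l)^T$ generate $\mathfrak a$. The symmetric matrices $M$ over $B$ with $F=w^TMw$ form a nonempty set $M_0+\mathcal R$, where $\mathcal R$ is the module of symmetric solutions of $w^TMw=0$.

Fix a zero $\xi$, and write $q=\Lambda w$ and $w=\Lambda_1q$ over $\widehat B_\xi$. The matrix

$$\widehat M=\varepsilon\,\mathrm{Id}+\Lambda^T(b-\varepsilon\Lambda_1^T\Lambda_1)\Lambda$$

satisfies $F=w^T\widehat Mw$, and $\widehat M(\xi)$ is positive definite for small $\varepsilon>0$. Since $\widehat B_\xi$ is flat over $B$, the matrix $\widehat M-M_0$ is a combination of elements of $\mathcal R$ with coefficients in $\widehat B_\xi$. Replacing these coefficients by their values at $\xi$ gives $M_\xi\in M_0+\mathcal R$ with $M_\xi(\xi)$ positive definite.

The zero set $Z$ of $F$ in $X_Q$ is compact. Cover it by finitely many open sets on which some $M_\xi$ is positive definite, and approximate a subordinate partition of unity by elements $\phi_\xi\in B$. Then $M=M_0+\sum\phi_\xi(M_\xi-M_0)$ lies in $M_0+\mathcal R$, and $M-\varepsilon\,\mathrm{Id}$ is positive definite on $Z$ for some $\varepsilon>0$.

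Approximate the square root of $M-\varepsilon\,\mathrm{Id}$ on $Z$ by a matrix $\Lambda_2$ over $B$. This gives $M=\Lambda_2^T\Lambda_2+\varepsilon\,\mathrm{Id}+E$ with $|E_{ij}|<\delta<\varepsilon/l$ on $Z$. Hence

$$F=|\Lambda_2w|^2+\sum_{i<j}\sum_\pm\frac{\delta\pm E_{ij}}2(w_i\pm w_j)^2+\sum_i\big(\varepsilon+E_{ii}-(l-1)\delta\big)w_i^2 .$$

All the coefficients are positive on $Z$, so Lemma 2.2 applies. ∎

### 2.2. Reduction to a single minimizer.

**Lemma 2.4.** *Let $f$ have quadratic growth, with minimizers $a_1,\dots,a_l$. Then there are polynomials $\phi_j,F_j$ and $R\in T$ such that*

$$f-f^*=R+\sum_j\phi_j^2F_j,$$

*where $F_j(a_j)=0$, $F_j'(a_j)=f'(a_j)$, and $F_j\ge c|x-a_j|^2$ on all of $S$.*

*Proof.* Put $F=f-f^*$ and $F_j=F-\varepsilon|x-a_j|^2+C|x-a_j|^4$. For small $\varepsilon$ and large $C$, these polynomials have the stated properties. Choose $\chi_j\equiv\delta_{ij}$ modulo $\mathfrak m_{a_i}^3$ for all $i$, and set

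$$\phi_j=\chi_j\big(1-|x-a_j|^4/\rho\big)^k,\qquad \rho>(\operatorname{diam}S)^4 .$$

Let $R=F-\sum\phi_j^2F_j$ and $R_0=F-\sum\chi_j^2F_j$. Both are congruent to $\varepsilon|x-a_j|^2$ modulo $\mathfrak m_{a_j}^3$, and $R\ge R_0$ on $S$. Thus $R$ is positive on punctured neighborhoods of the $a_j$ in $S$ that do not depend on $k$. Outside these neighborhoods, $F$ is bounded away from zero and $\phi_j\to0$ uniformly. For large $k$, Lemma 2.3 with $\mathfrak a=\prod\mathfrak m_{a_j}$ gives $R\in T$. ∎

### 2.3. Smooth models.

Let $V$ be an irreducible affine variety with $V(\mathbb R)$ compact, coordinate ring $A$, and function field $L$. A *model* is a smooth affine variety $X$ with $A\subset\mathbb R[X]\subset L$ and $X(\mathbb R)$ compact.

We use Hironaka's theorem [6] in the following form. Suppose that finitely many rational maps from $V$ to projective spaces and a proper closed subset of $V$ are given. Then there is a projective birational morphism $X_1\to V$, with $X_1$ smooth, such that the maps are defined everywhere on $X_1$ and the preimage of the subset lies in a simple normal crossing divisor.

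Embed $X_1$ in $V\times\mathbb P^l$ and remove the quadric $u_0^2+\dots+u_l^2=0$. The result is affine and has the same real points, so it is a model with the same properties. The construction can be repeated, starting from a model.

A family of elements of $L$ is called *uniform* if all its members are sums of squares in one finitely generated $\mathbb R$-subalgebra of $L$. Finite unions of uniform families are uniform, and so are their elementwise products.

## 3. Multipliers in the p-regular case

Let $0\in S$ and $f(0)=0$. Denote by $p_i$ the order of $g_i$ at $0$, and by $G_i$ and $G_i^+$ its homogeneous parts of degrees $p_i$ and $p_i+1$. Let $f_1$ and $f_2$ be the linear and quadratic parts of $f$. Put

$$A_g=\{h\mid G_i(h)\ge0\text{ for all }i\},\qquad I_0(h)=\{i\mid G_i(h)=0\}.$$

Following [2], we call the constraints *p-regular* at $0$ if the vectors $G_i'(h)$, $i\in I_0(h)$, are linearly independent for each $h\in A_g\setminus\{0\}$. Such an $h$ is *critical* if $f_1(h)=0$.

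The *p-th order sufficient conditions* of [2, Theorem 4.8] require that $f_1\ge0$ on $A_g$, and that each critical $h$ has multipliers $\mu_i(h)\ge0$ with

$$f'(0)=\sum_{i\in I_0(h)}\mu_i(h)G_i'(h),\qquad \beta(h):=f_2(h)-\sum_{i\in I_0(h)}\mu_i(h)G_i^+(h)>0.\tag{5}$$

The multipliers of [2] are $\mu_i/(p_i-1)!$. In polar coordinates $x=rh$, $|h|=1$, introduce the polynomials

$$\tilde f(r,h)=f(rh)/r,\qquad \tilde g_i(r,h)=g_i(rh)/r^{p_i}.$$

**Lemma 3.1.** *Under p-regularity and the p-th order sufficient conditions, $f(x)\ge c|x|^2$ for feasible $x$ near $0$.*

*Proof.* Otherwise there are feasible points $r_kh_k$ with $r_k\downarrow0$, $|h_k|=1$, $h_k\to h$, and $f(r_kh_k)\le o(r_k^2)$. Then $h$ is critical. By p-regularity there are $\bar h_k=h_k+O(r_k)$ such that $G_i(\bar h_k)=\tilde g_i(r_k,h_k)$ for $i\in I_0(h)$. For large $k$ we have $\bar h_k\in A_g$, and

$$G_i'(h)(\bar h_k-h_k)=r_kG_i^+(h)+o(r_k),\qquad i\in I_0(h).$$

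Now (5) gives $\tilde f(r_k,h_k)=f_1(\bar h_k)+r_k\beta(h)+o(r_k)$. Since $f_1(\bar h_k)\ge0$, this is a contradiction. ∎

Let $\widetilde T$ be the preordering of $\mathbb R[r,h]/(|h|^2-1)$ generated by $r$ and the $\tilde g_i$. Let $T_0$ be the preordering of $\mathbb R[h]/(|h|^2-1)$ generated by the $G_i$. If $\tilde f\in\widetilde T$, then (2) holds for $x\ne0$ with multipliers that are sums of squares of polynomials in $x$ and $|x|^{\pm1/2}$.

**Theorem 3.2.** *Let $0$ be the only minimizer of (1). Assume p-regularity and the p-th order sufficient conditions at $0$. Then $\tilde f\in\widetilde T$ if and only if $f_1\in T_0$.*

*In particular, $\tilde f\in\widetilde T$ if at each critical $h$ all $\mu_i(h)$, $i\in I_0(h)$, are positive and $\sum\mu_i(h)G_i''(h)$ is negative definite on*

$$\{u\mid\langle u,h\rangle=0,\ \ G_i'(h)u=0\text{ for }i\in I_0(h)\}.$$

*Proof.* Necessity follows by setting $r=0$. Conversely, let $f_1=\sum\sigma_I(h)G_I(h)$ on the sphere, and put $t=\sum\sigma_I\tilde g_I\in\widetilde T$. Then $\tilde f=t+rb$ for a polynomial $b$. The set defined by $\widetilde T$ is compact, $\tilde f$ is nonnegative on it, and the zeros of $\tilde f$ in it are the points $(0,h)$ with $h$ critical. By Lemma 2.2, it suffices to prove that $b(0,h)=\beta(h)$ at these points.

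At a critical unit vector $h$, each term $\sigma_I(h)G_I(h)$ vanishes. Since $\sigma_I$ is a sum of squares, also $\sigma_I'(h)G_I(h)=0$. Put

$$\nu_i=\sum_{I\ni i}\sigma_I(h)G_{I\setminus\{i\}}(h).$$

Then $\nu_iG_i(h)=0$ for every $i$. Differentiation along the sphere shows that $f'(0)-\sum\nu_iG_i'(h)$ is parallel to $h$. By Euler's identity it is also orthogonal to $h$, so it is zero. Now p-regularity gives $\nu_i=\mu_i(h)$ for $i\in I_0(h)$, and

$$b(0,h)=f_2(h)-\sum\nu_iG_i^+(h)=\beta(h).$$

Under the additional assumptions, the problem of minimizing $f_1$ on $A_g\cap\{|h|=1\}$ satisfies the LICQ, strict complementarity and the second-order sufficient condition at each zero of $f_1$. The theorem of Marshall and Nie [12, 13], applied on the sphere, gives $f_1\in T_0$. If $f_1$ has no such zeros, Theorem 2.1 applies. ∎

## 4. Multipliers in the general case

We state the main theorem modulo a prime ideal, so that feasible sets with lower-dimensional parts can be treated in Section 5. Formula (4) is the case $\mathfrak p=0$.

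**Theorem 4.1** (Fixed denominator)**.** *Let $S$ be compact, and let $\mathfrak p$ be a prime ideal of $\mathbb R[x]$. There is a polynomial $D\notin\mathfrak p$, depending only on $g_1,\dots,g_m$ and $\mathfrak p$, such that for every admissible $f$ and all sufficiently large $k$,*

$$D^{2k}(f-f^*)\in T+\mathfrak p .$$

### 4.1. The main lemma.

**Lemma 4.2.** *Let $V$, $A$, $L$ be as in Section 2.3, let $\pi:V\to\mathbb A^n$ be a morphism, and put $K=\pi(V(\mathbb R))$. Let $\Gamma\subset\mathbb R^n\times\mathbb R^{n\times n}$ be a semialgebraic set with finite fibers over $\mathbb R^n$. Consider all polynomials $F$ for which there are $(a,P)\in\Gamma$ and $c>0$ with*

$$F\in\big(P(x-a)\big)+\mathfrak m_a^2,\qquad F(x)\ge c\big(|P(x-a)|+|x-a|^2\big)\ \text{ on }K.\tag{6}$$

*Then the family of the elements $F\circ\pi$ is uniform in $L$.*

*Proof.* If $a\notin K$, then $F\circ\pi$ is a sum of squares in $A$ by Theorem 2.1. So we may assume that $\Gamma$ lies over $K$.

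We use induction on $d=\dim\Gamma$. The assertion is preserved under finite unions, so we may assume that the Zariski closure $\overline Y$ of $\Gamma$ is irreducible. It suffices to find one model that serves all points of $\Gamma$ outside a semialgebraic set of dimension less than $d$.

*Step 1. An ideal that does not depend on the point of $\Gamma$.* Regard the entries of $a$ and $P$ as functions on $\overline Y$. The fibers of $\Gamma$ are finite, so $d$ of the entries of $a$ are algebraically independent, say $z=(a_1,\dots,a_d)$. Choose a dense affine open set $Y\subset\overline Y$ on which $z$ is étale. Put $U=Y\times\mathbb A^{n-d}$. The map

$$x=(a_1,\dots,a_d,x_{d+1},\dots,x_n):U\to\mathbb A^n$$

is étale. Define

$$y=x-a,\qquad \mathfrak j=(Py)+(y)^2\subset\mathbb R[U].$$

*Step 2. Choice of the model.* For a model $X$, put $X'=X\times_{\mathbb A^n}U$. It is étale over $X$, hence a disjoint union of smooth irreducible varieties. Their function fields $L_\nu$ are the factors of $L\otimes_{\mathbb R[x]}\mathbb R[U]$. They are finite over $L$ and do not depend on $X$.

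Let $w_1,\dots,w_l$ generate $\mathfrak j$. For each $L_\nu$ in which they are not all zero, let $R_\nu\in L[\tau_1,\dots,\tau_l]$ be the norm of the linear form $\sum\tau_iw_i$ from $L_\nu(\tau)$ to $L(\tau)$. This is a nonzero form, divisible by $\sum\tau_iw_i$ in $L_\nu[\tau]$. Its coefficients define a rational map from $V$ to a projective space. Choose $X$ so that all these maps are defined everywhere.

Let $\mathcal O$ be a local ring of $X'$ whose fraction field is such an $L_\nu$. It is regular, hence factorial. After multiplication by an element of $L$, the form $R_\nu$ has coefficients in $\mathcal O$, and one of them is a unit. Write $w_i=jw_i'$, where the $w_i'\in\mathcal O$ have no common factor. By Gauss's lemma, $\sum\tau_iw_i'$ divides $R_\nu$ in $\mathcal O[\tau]$. Reduction modulo the maximal ideal shows that some $w_i'$ is a unit. Thus $\mathfrak j\mathcal O=(j)$.

So on each component of $X'$, the ideal generated by $\mathfrak j$ is either zero or the ideal of an effective divisor. These divisors map into a proper closed subset of $X$. After passing to a further model, we may assume that they lie over a simple normal crossing divisor $E\subset X$. We fix this $X$ and put $B=\mathbb R[X]$.

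*Step 3. The exceptional points.* Denote also by $z:X\to\mathbb A^d$ the first $d$ coordinates of $\pi$. By generic smoothness, there is a proper closed set $\Sigma\subset\mathbb A^d$ that contains the critical values of $z$ on $X$ and on every intersection of components of $E$.

Discard the points of $\Gamma$ that lie outside $Y$, those that are not interior to $\Gamma\cap Y(\mathbb R)$ in $Y(\mathbb R)$, and those with $z\in\Sigma$. The discarded set has dimension less than $d$.

Fix a remaining point $\eta=(a^*,P^*)$, put $z^*=z(\eta)$, and let $F$ satisfy (6) at $\eta$. We will show that $F\circ\pi$, written simply as $F$, is a sum of squares in $B$.

*Step 4. $F$ lies in the square of an ideal of $B$.* Put $\mathfrak m=\mathfrak m_{a^*}$. Let $u^*\in U(\mathbb R)$ be the point over $\eta$ at which $y=0$. Choose an affine open neighborhood $U^*$ of $u^*$ that contains no other point over $a^*$, and put $B^*=B\otimes_{\mathbb R[x]}\mathbb R[U^*]$. Since $U^*$ is étale over $\mathbb A^n$, the ideal $\mathfrak m$ generates the maximal ideal of $u^*$, and

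$$B/\mathfrak m^iB=B^*/\mathfrak m^iB^*\quad\text{for all }i.\tag{7}$$

The map $a$ sends a neighborhood of $\eta$ in $Y(\mathbb R)$ into $K$. There the function $F\circ a$ is nonnegative and vanishes at $\eta$, so it vanishes to second order. By (6), so does $P^*(a-a^*)$. Therefore, modulo $\mathfrak m^2\mathbb R[U^*]$,

$$Py\equiv P^*y=P^*(x-a^*)-P^*(a-a^*)\equiv P^*(x-a^*).$$

Consequently, in $\mathbb R[U^*]$,

$$F\in\big(P^*(x-a^*)\big)+\mathfrak m^2=\mathfrak j+\mathfrak m^2.\tag{8}$$

Define an ideal $\mathfrak h\subset B^*$ component by component. Where $\mathfrak jB^*$ is the ideal of a divisor $\sum\alpha_iE_i'$, let $\mathfrak h$ be the ideal of $\sum\lfloor\alpha_i/2\rfloor E_i'$. Where $\mathfrak jB^*$ is zero, let $\mathfrak h$ be zero. Then $\mathfrak jB^*\subset\mathfrak h^2$.

By (7), there is an ideal $\mathfrak a$ of $B$ with $\mathfrak mB\subset\mathfrak a$ and $\mathfrak aB^*=\mathfrak h+\mathfrak mB^*$. By (8), $F\in\mathfrak a^2B^*$. Since $\mathfrak a^2\supset\mathfrak m^2B$, a second use of (7) gives $F\in\mathfrak a^2$.

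*Step 5. Positivity at the real zeros.* Let $\xi\in X(\mathbb R)$ be a zero of $F$. Then $\pi(\xi)=a^*$. We identify analytic germs on $X$ at $\xi$ with analytic germs on $X'$ at $(\xi,u^*)$.

Let $t_1,\dots,t_s$ be local equations of the components of $E$ through $\xi$. Since $z^*\notin\Sigma$, the functions $z-z^*,t_1,\dots,t_s$ are part of a local coordinate system. Also, $\mathfrak m$ generates the same ideal of germs as $z-z^*$ and $y$, because this is already true on $U$ at $u^*$.

Suppose first that $\mathfrak j$ is not zero at $\xi$. Then it is generated by a monomial $t^\alpha$, and $\alpha\ne0$ because $\mathfrak j\subset\mathfrak m$. By (6) and (8), near $\xi$,

$$F\ge c\big(|t^\alpha|+|z-z^*|^2\big).\tag{9}$$

On the submanifold $z=z^*$ we have $\mathfrak m^2=(y)^2\subset\mathfrak j$. So $F=\omega t^\alpha$ there, with $\omega$ analytic. Inequality (9) shows that $\omega(\xi)\ne0$ and that $t^\alpha$ does not change sign. Hence all entries of $\alpha$ are even, and $\mathfrak h$ is generated by $e=t^{\alpha/2}$.

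Each $y_i^2$ is divisible by $e^2$, so $y_i$ is divisible by $e$. Thus $\mathfrak a$ is generated at $\xi$ by the entries of $q=(z-z^*,e)$. By Step 4, $F=q^Tbq$ for a symmetric analytic matrix $b$, and by (9), $F\ge c|q|^2$.

Because $z$ and $t$ are independent coordinates, $q/|q|$ takes every unit value, up to sign, at points arbitrarily close to $\xi$. Therefore $b(\xi)$ is positive definite.

If $\mathfrak j$ is zero at $\xi$, then $y=0$ near $\xi$, and the same conclusion holds with $q=z-z^*$.

Lemma 2.3 now shows that $F$ is a sum of squares in $B$. The algebra $B$ was chosen independently of $\eta$ and $F$. ∎

### 4.2. Slack variables and the proof of Theorem 4.1.

As in [2], we turn the inequalities into equations. Let $A_0=\mathbb R[x]/\mathfrak p$, with fraction field $L_0$. Adjoin a slack variable $s_i$ for each $g_i\notin\mathfrak p$:

$$A_s=A_0[s]/(s_i^2-g_i).$$

This is a free $A_0$-module with basis $s_I=\prod_{i\in I}s_i$. The algebra $A_s\otimes_{A_0}L_0$ is a finite product of fields, which we call the *slack fields*. The image of $A_s$ in a slack field is the coordinate ring of an irreducible variety $V$ with that function field. The set $V(\mathbb R)$ is compact, and $\pi(x,s)=x$ maps it into $S$.

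**Lemma 4.3.** *Suppose that a family of polynomials is uniform in each slack field. Then there is $D\notin\mathfrak p$ such that each member $F$ satisfies $D^{2k}F\in T+\mathfrak p$ for large $k$.*

*Proof.* Take the finitely generated subalgebras given by uniformity, one in each slack field. Their product is finitely generated, so it lies in $A_s[1/D]$ for some nonzero $D\in A_0$. Each $F$ is a sum of squares in this product. Hence

$$D^{2k}F=\sum_j\Big(\sum_Ib_{jI}s_I\Big)^2,\qquad b_{jI}\in A_0.$$

Comparing the coefficients of $s_\emptyset$ gives $D^{2k}F=\sum_I\big(\sum_jb_{jI}^2\big)g_I$ in $A_0$. ∎

*Proof of Theorem 4.1.* By Lemma 2.4, it suffices to treat polynomials $F$ with $F(a)=0$ and $F\ge c|x-a|^2$ on $S$, where $a\in S$ and $v=F'(a)$ satisfy (a), (b) or (c).

Let $\Gamma$ consist of the pairs $(a,P)$ such that $a\in S$ and $P$ is the orthogonal projector onto one of the following subspaces:

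1. the span of a subset of the active gradients at $a$;
2. the span of $N(a)$;
3. the span of a face of $N(a)$, provided that $N(a)$ has finitely many faces.

The span of the smallest face containing a vector $v\in N(a)$ is

$$\{w\mid v\pm\varepsilon w\in N(a)\text{ for some }\varepsilon>0\}.$$

So $\Gamma$ is semialgebraic by the Tarski-Seidenberg theorem, and its fibers are finite.

In each of the cases (a)–(c), one of the listed subspaces $W$ satisfies

$$v\in W,\qquad v\pm\varepsilon w\in N(a)\ \text{ for each }w\in W\text{ and small }\varepsilon>0.\tag{10}$$

In case (a), take the span of the gradients with positive multipliers. In case (b), take the span of $N(a)$. In case (c), take the span of the smallest face containing $v$.

Let $P$ be the projector onto $W$. The inclusion $v\in W$ gives the first part of (6). For $w$ in a basis of $W$, formulas (3) and (10) give, on $S$,

$$\varepsilon|\langle w,x-a\rangle|\le\langle v,x-a\rangle+C|x-a|^2\le C'F(x).$$

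This proves the second part of (6). Now apply Lemma 4.2 in each slack field, and then Lemma 4.3. ∎

### 4.3. Two and three variables.

**Theorem 4.4.** *Let $S$ be compact. If $n=2$, then $D\neq0$ can be chosen so that (4) holds for every polynomial $f$. If $n=3$, it can be chosen so that (4) holds for every $f$ with quadratic growth.*

*Proof.* Take $\mathfrak p=0$ and fix a slack field. By Lemma 4.3, it suffices to prove uniformity in this field.

Scheiderer [17] proved that on a smooth affine surface with compact set of real points, every nonnegative element of the coordinate ring is a sum of squares. Applied to a model, this settles $n=2$.

Let $n=3$, and reduce to a single minimizer $a$ by Lemma 2.4. If $\dim N(a)\le2$, then (c) holds. The cone $N(a)$ is orthogonal to every smooth submanifold of $S$ through $a$, so only finitely many points have $\dim N(a)=3$. Fix one of them, say $a=0$, and write $N=N(0)$. We must treat $F$ with $F(0)=0$, $F\ge c|x|^2$ on $S$, and $F'(0)$ a nonzero vector on the boundary of $N$. We may assume $|F'(0)|=1$.

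The unit vectors in $N\setminus\operatorname{int}N$ form finitely many points and semialgebraic analytic arcs $v(\theta)$. The arcs can be chosen so that $v'(\theta)\ne0$ and the constant in (3) is locally bounded along them. For each of the points, (10) holds with $W$ the line through it. For an arc in a plane through $0$, (10) holds with $W$ that plane. Add these finitely many subspaces to $\Gamma$. It remains to treat an arc that lies in no such plane.

Choose $v_0\in\operatorname{int}N$ and $C_0$ so that

$$\ell(x)=\langle v_0,x\rangle+C_0|x|^2\ge c|x|\quad\text{on }S.$$

The polynomial $\ell$ satisfies (b), so the family $\{\ell\}$ is uniform by the preceding proof. The entries of $h=x/\ell$ are bounded on $S\setminus\{0\}$. On a model where they define morphisms to $\mathbb P^1$, their polar divisors have no real points. Removing these divisors gives a model $X$ with a morphism $w=(h,\ell):X\to\mathbb A^4$.

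Let $F'(0)=v=v(\theta_0)$. Then $F=\ell\cdot\widetilde F(h,\ell)$, where

$$\widetilde F(h,\ell)=F(\ell h)/\ell=\langle v,h\rangle+\ell\,b(h,\ell)$$

is a polynomial. The set $\ell\ne0$ is dense in $X(\mathbb R)$. By continuity, on $w(X(\mathbb R))$ we have

$$0\le\ell\le C\widetilde F,\qquad|\langle v,h\rangle|\le C\widetilde F,\qquad|\langle v_0,h\rangle-1|\le C\ell,$$

and $\langle v(\theta),h\rangle+C\ell\ge0$ for $\theta$ near $\theta_0$. Put $\theta=\theta_0-\delta\langle v'(\theta_0),h\rangle$ in the last inequality, with $\delta>0$ small. Taylor's formula then gives $\langle v'(\theta_0),h\rangle^2\le C\widetilde F$.

A supporting functional of $N$ at $v(\theta)$ vanishes on $v(\theta)$ and $v'(\theta)$, but not on $v_0$. So these three vectors are independent, and we can define $h^*(\theta)$ by

$$\langle v(\theta),h^*\rangle=\langle v'(\theta),h^*\rangle=0,\qquad\langle v_0,h^*\rangle=1 .$$

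Let $P(\theta)$ be the $4\times4$ matrix with rows $(v(\theta),0)$, $(v_0,0)$, $(0,0,0,1)$ and $0$. The estimates above say that $\widetilde F$ satisfies (6) at the point $(h^*(\theta_0),0)$ with the matrix $P(\theta_0)$.

The semialgebraic analytic map $h^*$ is not constant, because the arc is not planar. Hence its fibers are finite. Lemma 4.2, applied to $w$, shows that the elements $\widetilde F\circ w$ form a uniform family. So do their products with $\ell$. ∎

## 5. Generic objectives and finite convergence

The next lemma is a special case of the results of Drusvyatskiy, Ioffe and Lewis [5]. We give a direct proof.

**Lemma 5.1.** *Let $f$ be any polynomial. For all $u\in\mathbb R^n$ outside a proper algebraic subset, $f_u=f+\langle u,x\rangle$ is admissible. For each $d\ge1$, the inadmissible polynomials of degree at most $d$ lie in a proper algebraic subset of the space of coefficients.*

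*Proof.* The function $\varphi(u)=\min_Sf_u$ is semialgebraic, so it is $C^2$ outside a proper algebraic subset. At a point $u$ outside this subset, the only minimizer is $a=\varphi'(u)$. For $x\in S$ and small $w$,

$$f_u(x)+\langle w,x\rangle\ge\varphi(u+w)\ge\varphi(u)+\langle w,a\rangle-C|w|^2 .$$

Taking $w=-\delta(x-a)$ with small $\delta>0$ gives quadratic growth.

Partition $S$ into finitely many smooth semialgebraic manifolds $Z$. For $a\in Z$ we have $\dim N(a)\le n-\dim Z$. So the pairs $(a,v)$, with $v$ in $N(a)$ but not in its relative interior, form a semialgebraic set of dimension less than $n$. Condition (b) can fail only if $u=v-f'(a)$ for such a pair. This proves the first assertion.

The inadmissible polynomials of degree at most $d$ form a semialgebraic set. Its intersection with each family $\{f_u\}$ has dimension less than $n$, which proves the second assertion. ∎

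For a prime ideal $\mathfrak p$, let $S_{\mathfrak p}$ be the set of nonsingular real points of its variety at which all $g_i\notin\mathfrak p$ are positive. Then $S_{\mathfrak p}\subset S$. The other feasible points of this variety lie in a proper closed subset of it. Starting from $\mathfrak p=0$ and passing to irreducible components, we obtain prime ideals $\mathfrak p_1,\dots,\mathfrak p_l$ such that $\bigcup S_{\mathfrak p_j}$ is dense in $S$. If the strictly feasible points are dense in $S$, the zero ideal alone suffices.

Let $D_j$ be the polynomial given by Theorem 4.1 for $\mathfrak p_j$. Let $T_{[e]}$ be the set of sums (2) with $\deg(\sigma_Ig_I)\le e$ for all $I$. Define

$$\gamma_k(f)=\sup\big\{\gamma\ \big|\ D_j^{2k}(f-\gamma)\in T_{[2k(1+\deg D_j)]}+\mathfrak p_j,\quad j=1,\dots,l\big\}.\tag{11}$$

This is a semidefinite program in which $f$ and $\gamma$ enter linearly.

**Theorem 5.2** (Generic finite convergence)**.** *Let $S$ be any compact set defined by polynomial inequalities. For every polynomial $f$ we have $\gamma_k(f)\le\gamma_{k+1}(f)\le f^*$. If $f$ is admissible, and in particular if it is generic in either sense of Lemma 5.1, then for all large $k$ the supremum (11) is attained and equals $f^*$.*

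*Proof.* Multiplication by $D_j^2$ gives monotonicity. Every neighborhood of a nonsingular real point is Zariski dense in its irreducible variety. Hence $D_j\ne0$ on a dense subset of $S_{\mathfrak p_j}$. Any $\gamma$ feasible in (11) therefore satisfies $f\ge\gamma$ on a dense subset of $S$, and so on $S$. For admissible $f$, Theorem 4.1 shows that $\gamma=f^*$ is feasible for large $k$. ∎

In particular, for each $\varepsilon>0$, a single level of (11) is exact for all linear objectives outside a set of directions of measure $\varepsilon$. This follows because the sets of exact directions increase with $k$ and their union has full measure.

We also obtain a necessary and sufficient condition of the local kind studied in [2].

**Corollary 5.3.** *Assume that the strictly feasible points are dense in the compact set $S$, and let $D$ be as in (4). Let $f$ satisfy (a), (b) or (c) at a point $a\in S$. Then $a$ is a local minimizer with quadratic growth if and only if, for some $\varepsilon,C>0$ and some $k$,*

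$$D^{2k}\big(f-f(a)-\varepsilon|x-a|^2+C|x-a|^4\big)\in T .$$

*Proof.* Under local quadratic growth, the polynomial in parentheses is admissible for small $\varepsilon$ and large $C$, and its only minimizer is $a$. Conversely, the inclusion makes this polynomial nonnegative on a dense subset of $S$, hence on $S$. ∎

## 6. Examples

**Example 6.1.** Take Example 6.3 of [2], delete its nonpolynomial term, and add a small ball constraint. The objective is $f=x_2$, and the active constraints are

$$g_1=x_1+x_2-x_3-x_3^2+x_2^3,\qquad g_2=(-x_1+x_2+x_3)(x_1^4+x_2^4+x_3^4)+x_1^6 .$$

The KKT conditions fail at $0$, so (2) is impossible. The constraints are p-regular, with $p_1=1$ and $p_2=5$. The critical directions are $\pm(1,0,1)$, where $\mu=(1/2,1/4)$ and $\beta=1/4$. The subspace in Theorem 3.2 is zero, so $\tilde f\in\widetilde T$. By Lemma 3.1 and Theorem 4.4, (4) holds as well.

The next example shows that no finite set of redundant constraints can replace the denominator.

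**Example 6.2.** Put $u=x_1-x_3^2$, and define $S\subset\mathbb R^3$ by

$$u^3-x_3x_2^2\ge0,\qquad2-u\ge0,\qquad1-x_2^2\ge0,\qquad9-x_3^2\ge0 .$$

The strictly feasible points are dense in $S$. For $1<\tau<2$ and $|\kappa|<1/10$, consider the affine objective

$$f=x_1+\kappa x_2-2\tau x_3+\tau^2=u+\kappa x_2+(x_3-\tau)^2 .$$

For $x_3\ge1/2$ we have $u\ge2^{-1/3}|x_2|$. For $0\le x_3\le1/2$ we have $f\ge1/4-1/10$. For $x_3<0$ we have $f\ge(1+|x_3|)^2-|x_3|^{1/3}-1/10>0$. Hence $f^*=0$, and the minimizer is the point with $x_3=\tau$ on the parabola $u=x_2=0$.

Let a polynomial $q\ge0$ on $S$ have infinitely many zeros on the parabola, so that it vanishes on all of it. At a point of the parabola with $-3<x_3<0$, the set $S$ contains an initial segment of every ray in the $(u,x_2)$-plane that is not parallel to the $u$-axis. So $q'=0$ at these points, and therefore on the whole parabola.

Now describe $S$ by any finite system of polynomial inequalities. For all but finitely many $\tau$, all active gradients vanish at the minimizer. The KKT conditions fail there, and (2) is impossible.

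Since $S$ has interior points, the truncated preorderings are closed [12, Section 4.1]. So the usual hierarchy fails to converge finitely on an open set of linear objectives, whatever description of $S$ is used. Theorem 5.2 applies to this set with a single denominator.

The following example shows that (a)–(c) cannot be removed from Theorem 4.1, even under all the assumptions of [2, Theorem 4.8]. The device of translating a form that is not a sum of squares follows Scheiderer [18].

**Example 6.3.** The Motzkin form

$$M(\zeta)=\zeta_1^4\zeta_2^2+\zeta_1^2\zeta_2^4+\zeta_3^6-3\zeta_1^2\zeta_2^2\zeta_3^2$$

is nonnegative and is not a sum of squares. Let $m_1,\dots,m_l$ be the monomials of degree at most $6$ in $\zeta\in\mathbb R^3$, each taken with both signs. In the variables $x=(t,z,y)\in\mathbb R\times\mathbb R^3\times\mathbb R^l$, impose the constraints

$$t^5y_i-t^6m_i(z/t)\ge0\quad(i=1,\dots,l),\qquad\rho t^2-|z|^2-|y|^2\ge0,\qquad t\ge0,\qquad1-t\ge0 .$$

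By Sard's theorem, we can choose $\rho>|m(0)|^2$ so that the first $l+1$ constraints satisfy the LICQ on the slice $t=1$. Then $S$ is compact, its strictly feasible points are dense, and the constraints are p-regular at $0$.

For $a\in\mathbb R^3$, write $M(\zeta-a)=\sum c_im_i(\zeta)$ with $c_i\ge0$, and put $f_a=\sum c_iy_i+t^2$. The substitution $z=t\zeta$, $y_i=t(\eta_i+m_i(\zeta))$ gives

$$f_a=t\Big(M(\zeta-a)+\sum c_i\eta_i\Big)+t^2 .$$

So $f_a\ge t^2\ge|x|^2/(1+\rho)$ on $S$. The p-th order sufficient conditions hold, with $\beta=t^2$.

Suppose that one $D\ne0$ satisfies (4) for all $f_a$. After the substitution, let $\operatorname{in}(q)\in\mathbb R[\zeta]$ be the coefficient of the lexicographically lowest monomial of $q$ in $(t,\eta)$. This operation is multiplicative, and $\operatorname{in}(f_a)=M(\zeta-a)$. For each constraint, the coefficient is either $1$ or $b=\rho-|\zeta|^2-|m(\zeta)|^2$.

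Both are positive near $\zeta=0$, so the lowest terms in an element of $T$ cannot cancel. Hence

$$\operatorname{in}(D)^{2k}M(\zeta-a)=\sigma+\sigma'b$$

with sums of squares $\sigma$ and $\sigma'$. Choose $a$ with $b(a)>0$ and $\operatorname{in}(D)(a)\ne0$. The lowest-order Taylor terms at $a$ then express $M$ as a sum of squares, which is a contradiction.

**Example 6.4.** Products of constraints are needed in (4). The inequalities

$$x_1\ge0,\qquad x_1x_2\ge0,\qquad x_1+x_2^3\ge0,\qquad1-|x|^2\ge0$$

define a quarter disc. Give $x_1$ and $x_2$ the weights $\sqrt2$ and $1$. The lowest term of a nonzero sum $\sigma_0+\sum\sigma_ig_i$ is a square times $1$, $x_1$ or $x_1x_2$. For $c_1,c_2>0$, the lowest term of $D^{2k}(c_1x_1+c_2x_2)$ is a square times $x_2$. So no denominator gives a representation without products.

## 7. Comparison with other work and concluding remarks

The conditions in [2] are local. They apply to smooth functions under p-regularity. Our results require polynomial data and a compact feasible set, and in return they give global identities with nonnegative multipliers for arbitrary degeneracy. The proof of Theorem 3.2 shows how the two are related: the multipliers $\mu_i(h)$ of [2] are recovered from the sum-of-squares multipliers at $r=0$.

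The theorems of Marshall [11], Nie [13], and Lee and Pham [8] need no denominators. With an Archimedean assumption they need no products either. However, they require the LICQ and strict complementarity. The recent quantitative study [22] also works with the LICQ, strict complementarity and second-order sufficiency. Theorem 4.1 covers every KKT minimizer with quadratic growth, with neither of the first two assumptions, and it also covers generic minimizers at which the KKT conditions fail. Examples 6.2 and 6.4 show that denominators and products are then unavoidable.

Another approach adds optimality equations to the constraints, as in Demmel, Nie and Powers [4]. Mai [9] combined it with resolution of singularities, and Mai and Magron [10] extended it to singular loci. These results need no genericity. Their identities hold modulo ideals that depend on $f$, so the relaxation changes with the objective. In (11), the ideals and denominators depend only on the constraints. The use of resolution for singular feasible sets is already in [9]. The new step here is Lemma 4.2, which treats a whole semialgebraic family of minimizers with finitely many models.

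Reznick [14] proved that powers of $|x|^2$ are denominators for all positive definite forms. He also proved that no finite set of denominators serves all nonnegative forms, except when these are already sums of squares [15]. Theorem 4.1 and Example 6.3 are analogues of these two statements for degenerate feasible sets. Scheiderer [18] showed that convex semialgebraic sets need not have exact semidefinite representations. Thus no construction can in general give one relaxation that is exact for all linear objectives, as opposed to all but a set of small measure.

We have not bounded the degree of $D$ or the level at which (11) becomes exact. We also do not know the least dimension in which quadratic growth alone ceases to suffice. By Theorem 4.4 and Example 6.3, it lies between $4$ and $172$.

## References

[1] Bochnak, J., Coste, M. and Roy, M.-F., (1998), Real algebraic geometry, Springer, Berlin.

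[2] Brezhneva, O. and Tret'yakov, A.A., (2010), The p-th order optimality conditions for degenerate inequality constrained optimization problems, TWMS J. Pure Appl. Math., 1, pp. 198-223.

[3] Burgdorf, S., Scheiderer, C. and Schweighofer, M., (2012), Pure states, nonnegative polynomials and sums of squares, Comment. Math. Helv., 87, pp. 113-140.

[4] Demmel, J., Nie, J. and Powers, V., (2007), Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals, J. Pure Appl. Algebra, 209, pp. 189-200.

[5] Drusvyatskiy, D., Ioffe, A.D. and Lewis, A.S., (2016), Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim., 26, pp. 513-534.

[6] Hironaka, H., (1964), Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, Ann. of Math., 79, pp. 109-203, 205-326.

[7] Lasserre, J.B., (2001), Global optimization with polynomials and the problem of moments, SIAM J. Optim., 11, pp. 796-817.

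[8] Lee, G.M. and Pham, T.S., (2017), Generic properties for semialgebraic programs, SIAM J. Optim., 27, pp. 2061-2084.

[9] Mai, N.H.A., (2022), A Nichtnegativstellensatz on singular varieties under the denseness of regular loci, arXiv:2211.12440.

[10] Mai, N.H.A. and Magron, V., (2023), Sums of squares representations on singular loci, arXiv:2303.05081.

[11] Marshall, M., (2006), Representations of non-negative polynomials having finitely many zeros, Ann. Fac. Sci. Toulouse Math., 15, pp. 599-609.

[12] Marshall, M., (2008), Positive polynomials and sums of squares, American Mathematical Society, Providence.

[13] Nie, J., (2014), Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program., 146, pp. 97-121.

[14] Reznick, B., (1995), Uniform denominators in Hilbert's seventeenth problem, Math. Z., 220, pp. 75-97.

[15] Reznick, B., (2005), On the absence of uniform denominators in Hilbert's 17th problem, Proc. Amer. Math. Soc., 133, pp. 2829-2834.

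[16] Scheiderer, C., (2005), Distinguished representations of non-negative polynomials, J. Algebra, 289, pp. 558-573.

[17] Scheiderer, C., (2006), Sums of squares on real algebraic surfaces, Manuscripta Math., 119, pp. 395-410.

[18] Scheiderer, C., (2018), Spectrahedral shadows, SIAM J. Appl. Algebra Geom., 2, pp. 26-44.

[19] Schmüdgen, K., (1991), The K-moment problem for compact semi-algebraic sets, Math. Ann., 289, pp. 203-206.

[20] Schweighofer, M., (2005), Certificates for nonnegativity of polynomials with zeros on compact semialgebraic sets, Manuscripta Math., 117, pp. 407-428.

[21] Stengle, G., (1974), A Nullstellensatz and a Positivstellensatz in semialgebraic geometry, Math. Ann., 207, pp. 87-97.

[22] Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy, (2026), arXiv:2612.20930.
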